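# Finding the Jaccard Median to Relative Error in Both Distance and Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Jaccard median of $m$ non-negative vectors minimizes the total weighted Jaccard distance to them, and hence maximizes the total similarity. Let $D^*$ and $J^*=m-D^*$ be the two optimal values. In 2010, Chierichetti, Kumar, Pandey and Vassilvitskii gave a PTAS with error $\epsilon D^*$ and asked for one with error $\epsilon J^*$. We (a) give a deterministic algorithm with error at most $\epsilon D^*J^*/m\le\epsilon\min\{D^*,J^*\}$, whose running time on rational inputs is $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial, and (b) observe that, unless P = NP, no polynomial-time algorithm has error $J^*(J^*/m)^\gamma$ for a fixed $\gamma>0$. The algorithm combines linearization of a convex objective with random separation.

## 1 Introduction

The Jaccard similarity of two sets is $J(X,Y)=|X\cap Y|/|X\cup Y|$. For non-negative vectors, it is the sum of the coordinatewise minima divided by the sum of the coordinatewise maxima. In both cases $D=1-J$ is a metric. Given $m$ inputs in dimension $n$, the Jaccard median problem asks for a set or vector $M$ whose total distance $D(M)$ to the inputs is smallest. Equivalently, its total similarity $J(M)=m-D(M)$ should be largest.

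The measure is a standard way of comparing documents [4]. Under the name intersection over union, it also scores predictions in multi-label classification and image segmentation. There, the best prediction for an empirical distribution is exactly a Jaccard median [14].

Späth [12] showed that the search for an optimal median can be confined to a finite set. Chierichetti, Kumar, Pandey and Vassilvitskii [10] gave a randomized PTAS that returns $M$ with $D(M)\le(1+\epsilon)D^*$ in time $(nm)^{1/\epsilon^{O(1)}}$, and they ruled out an FPTAS unless P = NP. This guarantee says nothing about heterogeneous inputs: if $J^*\le\epsilon m/2$, then every vector satisfies it, even one that meets no input. For the similarity objective, they report a 2-approximation and leave a PTAS as an open problem [10, Section 6]. We know of no published improvement on that factor.

**Our results.** We strengthen the guarantee of [10] so that it covers both objectives. Let $\rho(M)$ be the distance from $M$ to the nearest input. For non-negative rational inputs and $0<\epsilon\le1/2$, we compute a vector $M$ such that, for every optimal median $M^*$,

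$$
D(M)-D^*\;=\;J^*-J(M)\;\le\;\epsilon\,\rho(M^*)\,J^*\;\le\;\epsilon\,\frac{D^*J^*}{m}\;\le\;\epsilon\min\{D^*,J^*\}.
$$

The algorithm is deterministic. Its running time is $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial in the input length, so it is an efficient PTAS, or EPTAS (Theorem 4.1). If the inputs are sets, so is the output. Our error bound improves on that of [10] by the factor $J^*/m$, which can be as small as $1/m$. In particular $J(M)\ge(1-\epsilon)J^*$, which settles the open problem.

We begin with sets. Once the size of the median is fixed, the objective is a smooth convex function of the intersection sizes. A sample of $O(1/\epsilon)$ elements from the median estimates these sizes well enough to replace the objective by a tangent plane. The difficulty is to find the sample without trying $n^{\Theta(1/\epsilon)}$ possibilities. When $J^*$ is much smaller than $m$, the median may consist of many unrelated pieces, scattered among far more elements that look equally useful.

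We therefore compute only a sparse superset of the sample, and use it to cut the ground set into cells. Each cell gets its own tangent plane, and a dynamic program decides how many elements to take from each. One quadratic identity bounds the loss inside the cells and the loss between them together, in terms of the error of the original sample.

Weighted instances are reduced to sets, except when the median is extremely close to an input. In that case a linear program suffices. Finally, padding the hard instances of [10] shows that the error cannot be lowered by any further fixed power of $J^*/m$ unless P = NP.

**Related work.** Bury and Schwiegelshohn [5] gave a PTAS for the Jaccard center. Carmel and Krauthgamer [7] constructed coresets for the Jaccard median by uniform sampling. Both papers concern distances. Jaccard similarity is a convex function of the F-measure, whose expectation can be maximized exactly by trying every size of the prediction; see Waegeman et al. [13]. Zhang [14] showed that an F-measure maximizer has Jaccard error at most $(3-2\sqrt2)m$ in our normalization.

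Several of our tools are borrowed. Guessing the size of the median, sampling the ground set, expanding vectors in unary, and using a linear program for a very close median all appear in [10]. The sampling estimate is Maurey's argument [11]. Sampling followed by linearization was used for additive approximation by Arora, Karger and Karpinski [2] and by Barman [3]. Our cells adapt the random separation method of Cai, Chan and Chan [6], a relative of color-coding [1]. That method isolates a solution of bounded size in a sparse graph. Here neither the size of the solution nor the degrees are bounded, and the method is applied to a sample.

## 2 Preliminaries

For non-negative vectors, write $|V|$ for the sum of the coordinates, and $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Subsets of the ground set $U$, where $|U|=n$, are identified with binary vectors. The Euclidean norm is $\|\cdot\|$.

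**Definition 2.1 (Jaccard measures).** *Let $J(V,W)=|V\wedge W|/|V\vee W|$, with $J(0,0)=1$, and let $D(V,W)=1-J(V,W)$. For a multi-set $\mathcal V$ of $m\ge1$ vectors, let*

$$J(M)=\sum_{V\in\mathcal V}J(M,V),\qquad D(M)=m-J(M),\qquad \rho(M)=\min_{V\in\mathcal V}D(M,V).$$

*An optimal median $M^*$ is a maximizer of $J(M)$. We put $J^*=J(M^*)$ and $D^*=D(M^*)$.*

The distance $D(\cdot,\cdot)$ is a metric (see [9]). Taking an input as the median shows that $J^*\ge1$, and averaging shows that $\rho(M^*)\le D^*/m$. We use Späth's theorem ([12]; see also [10, Appendix D]): optimal medians exist, and each coordinate of an optimal median equals the same coordinate of some input. In particular, the optimal medians of a binary instance are binary.

Let $\varphi(s)=s/(1-s)$, and for $a\in[0,1/2]^m$ let $\Phi(a)=\sum_j\varphi(a_j)$. For $y\in\mathbb R^m$, let $\bar y$ be the nearest point of $[0,1/2]^m$, and define the tangent plane

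$$L_y(a)=\Phi(\bar y)+\langle\nabla\Phi(\bar y),\,a-\bar y\rangle .$$

Sums over $i\ne j$ will always range over ordered pairs.

**Lemma 2.1.** *(i) If $a\in[0,1/2]^m$ and $y\in\mathbb R^m$, then $0\le\Phi(a)-L_y(a)\le8\|a-y\|^2$.*

*(ii) If $a_1,\dots,a_q$ are non-negative vectors whose sum lies in $[0,1/2]^m$, then*

$$0\le\Phi\Big(\sum_ia_i\Big)-\sum_i\Phi(a_i)\le8\sum_{i\ne j}\langle a_i,a_j\rangle .$$

*Proof.* On $[0,1/2]$ we have $0\le\varphi''(s)=2/(1-s)^3\le16$. Part (i) follows from Taylor's theorem and $\|a-\bar y\|\le\|a-y\|$. For (ii), both $\varphi(s)$ and $8s^2-\varphi(s)$ are convex on $[0,1/2]$ and vanish at $0$, so both are superadditive there. Apply this in each coordinate. □

We also need pairwise independent hashing [8]. For each power of two $K$, there is an explicit family $\mathcal H_K$ of $O((n+K)^2)$ maps $h:U\to[K]$ such that the values of a uniformly random member are uniform and pairwise independent. One can take the affine maps of a field of order $2^\ell\ge\max\{n,K\}$, truncated to $\log_2K$ bits.

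## 3 An EPTAS for the binary Jaccard median

Let $\mathcal S$ be a multi-set of $m$ subsets of $U$. Fix $0<\epsilon\le1/2$ and put $k=\lceil30000/\epsilon\rceil$; the constants are not optimized. The algorithm produces a list of candidates, one of which is $\emptyset$, and returns the candidate of largest total similarity.

We compare the output with a set

$$X\in\arg\max_{Y\subseteq U}\ \big(J(Y)-\epsilon\rho(Y)J^*\big).$$

The goal is a candidate $M$ with $J(M)\ge J(X)-\epsilon\rho(X)J^*$. By the choice of $X$, the same inequality then holds with any set in place of $X$, which Section 4 will need. We may assume that $X\ne\emptyset$.

Let $t=|X|$ and $\Lambda=\lceil2J^*\rceil\le3J^*$. Associate with each $x\in U$ a vector $v_x\in\mathbb R^m$, indexed by the input sets:

$$(v_x)_S=\begin{cases}1/(t+|S|)&\text{if }x\in S,\\0&\text{otherwise.}\end{cases}$$

For $Y\subseteq U$, let $v(Y)=\sum_{x\in Y}v_x$. The *weighted degree* of $x$ is $d(x)=\|v_x\|_1$, and we write $d(Y)=\sum_{x\in Y}d(x)$. Call $x$ *light* if $d(x)\le\Lambda/t$, and *heavy* otherwise. Each coordinate of $v_x$ is at most $1/t$, and each coordinate of $v(U)$ is at most $1$. Hence

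$$\|v_x\|^2\le\frac{\Lambda}{t^2}\ \text{ for light }x,\qquad\qquad\sum_{x\in U}\langle v_x,u\rangle\le\|u\|_1\ \text{ for }u\ge0.\tag{3.1}$$

For $S_0\in\mathcal S\cup\{\emptyset\}$, the *base* $B$ is the union of $S_0$ and all heavy elements.

**Lemma 3.1.** *All heavy elements lie in $X$, and $d(Y)\le\Lambda(1+|Y|/t)$ for every $Y\subseteq U$. Moreover, $S_0$ can be chosen so that $X\triangle B$ consists of light elements and*

$$r:=|X\triangle B|/t\le\min\{1,2\rho(X)\}.$$

*Proof.* For $x\notin X$,

$$J(X\cup\{x\})-J(X)=\sum_{S\ni x}\frac1{|X\cup S|}-\sum_{S\not\ni x}\frac{J(X,S)}{|X\cup S|+1}\ge d(x)-\frac{J^*}t .$$

By the triangle inequality, adding $x$ increases $\rho$ by at most $1/(t+1)$. By the choice of $X$, the left side is therefore at most $J^*/t$. Thus $d(x)\le2J^*/t$, and $x$ is light. Also,

$$d(X)=\sum_S\frac{|X\cap S|}{t+|S|}\le J(X)\le\Lambda .$$

Together these give $d(Y)\le d(X)+d(Y\setminus X)\le\Lambda(1+|Y|/t)$.

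If $\rho(X)>1/2$, take $S_0=\emptyset$, so that $|X\triangle S_0|=t$. Otherwise take an input $S_0$ nearest to $X$, so that

$$|X\triangle S_0|=\frac{\rho(X)}{1-\rho(X)}\,|X\cap S_0| .$$

In both cases $|X\triangle S_0|\le t\min\{1,2\rho(X)\}$. Since $X$ contains the heavy elements, $X\triangle B$ is the set of light elements of $X\triangle S_0$. □

The algorithm tries every triple $t\in[n]$, $\Lambda\in[2m]$, $S_0\in\mathcal S\cup\{\emptyset\}$. Each triple determines the vectors $v_x$ and the base. The analysis concerns the correct triple, for which

$$|X\cup B|\le2t,\qquad d(B)\le3\Lambda,\qquad r\Lambda\le6\rho(X)J^*.\tag{3.2}$$

If $|M|\le t$, then $|M\cap S|\le(t+|S|)/2$, so $v(M)\in[0,1/2]^m$. For such $M$, define

$$F(M)=\Phi(v(M))=\sum_{S\in\mathcal S}\frac{|M\cap S|}{t+|S|-|M\cap S|}.$$

Then $F(M)\le J(M)$, and $F(X)=J(X)$.

For $W\subseteq U$, an integer $0\le b\le\min\{t,|W|\}$ and $y\in\mathbb R^m$, let $\mathrm{Top}(W,b,y)$ consist of the $b$ elements $x\in W$ with the largest values of $\langle\nabla\Phi(\bar y),v_x\rangle$. Ties are broken arbitrarily.

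**Lemma 3.2.** *If $A\subseteq W$ and $|A|=b\le t$, then $F(\mathrm{Top}(W,b,y))\ge F(A)-8\|v(A)-y\|^2$.*

*Proof.* The set $M=\mathrm{Top}(W,b,y)$ maximizes $L_y(v(M))$ over the $b$-element subsets of $W$. By Lemma 2.1(i),

$$F(M)\ge L_y(v(M))\ge L_y(v(A))\ge F(A)-8\|v(A)-y\|^2.\qquad\square$$

There are now two cases, according to whether $r\le1/k$. The algorithm generates the candidates for both.

### 3.1 When the median is close to the base

Here one candidate is enough.

**Lemma 3.3.** *If $r\le1/k$, then $M=\mathrm{Top}(U,t,v(B))$ satisfies $J(M)\ge J(X)-8r\Lambda/k$.*

*Proof.* By Lemma 3.1 and (3.1), $\|v(X)-v(B)\|\le\sum_{x\in X\triangle B}\|v_x\|\le r\sqrt\Lambda$. Lemma 3.2 bounds the loss by $8r^2\Lambda\le8r\Lambda/k$. □

### 3.2 When the median is far from the base

If $r>1/k$, we can afford additive losses of order $\Lambda/k^2$. Put $\eta=k^{-4}$, and let $K$ be the smallest power of two exceeding $512k^2/\eta^3$. Let $p$ be the smallest number of the form $2^{-j}$, with $j\ge0$ an integer, that is at least $\min\{1,k/t\}$. Then

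$$1\le pt\le2k,\qquad 1/p-1\le t/k.\tag{3.3}$$

We estimate $v(X)$ by starting from $v(B)$ and sampling the correction $X\triangle B$ at rate $p$. A sampled element $z\notin B$ will represent the vector $u_z=v_z/p$. Its *neighborhood* is

$$N(z)=\{x\in U:\langle v_x,u_z\rangle\ge\eta\Lambda/t\}.$$

The base is represented by an extra symbol $*$, with neighborhood

$$N(*)=B\cup\{x\in U:\langle v_x,v(B)\rangle\ge\eta\Lambda/t\}.$$

None of these neighborhoods depends on the sample. The following steps produce one candidate for each combination of guesses.

1. Guess $g\in\mathcal H_{1/p}$ and let $P=g^{-1}(1)$. Abandon the guess if $|P\cap B|>16k$.
2. Guess $Z^-\subseteq P\cap B$. Let $u_*$ be $v(B)-v(Z^-)/p$ with its negative coordinates replaced by zero. Thus $0\le u_*\le v(B)$.
3. Guess $h\in\mathcal H_K$ and a set $\Gamma\subseteq[K]$ of at most $16k$ colors. Let $Q=\{z\in P\setminus B:h(z)\in\Gamma\}$. The members of $Q\cup\{*\}$ are called *probes*.
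4. Join two probes $z,z'$ by an edge if $|N(z)\cap N(z')|\ge\eta t$. For each connected component $C$, put $y_C=\sum_{z\in C}u_z$.
5. Order the probes with $*$ first. Put each $x\in U$ in the *cell* $U_C$, where $C$ is the component of the first probe whose neighborhood contains $x$. Elements in no probe's neighborhood form one more cell $U_0$, with $y_0=0$.
6. Choose integer budgets $0\le b_i\le|U_i|$, one per cell and with $\sum_ib_i\le t$, to maximize $\sum_iF(\mathrm{Top}(U_i,b_i,y_i))$. Output the union of these sets.

Step 6 is a dynamic program whose state is the number of cells processed and the budget used so far.

We first show that neighborhoods overlap little on average (Lemma 3.4). We then fix good guesses for Steps 1–3 (Lemmas 3.5 and 3.6), and bound what is lost by treating the cells separately (Lemmas 3.7 and 3.8).

**Lemma 3.4.** *For $z\notin B$ we have $|N(z)|\le t/\eta$, and $\langle v_x,u_z\rangle\le\Lambda/t$ for every $x\in U$. Also $|N(*)|\le5t/\eta$. Finally, for every $Y\subseteq U$,*

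$$\sum_{z\in U\setminus B}|N(z)\cap Y|\le\frac{t+|Y|}{\eta p}.$$

*Proof.* An element $z\notin B$ is light, so $\|u_z\|_1\le\Lambda/(pt)\le\Lambda$. The bound on $|N(z)|$ follows from (3.1), and the bound on the inner product follows from $\|v_x\|_\infty\le1/t$. Likewise, (3.1) and (3.2) give $|N(*)|\le2t+3t/\eta\le5t/\eta$.

For the last claim, each pair $(z,x)$ counted on the left has $\langle v_x,v_z\rangle\ge p\eta\Lambda/t$. By (3.1) and Lemma 3.1, the number of such pairs is at most

$$\frac{t}{p\eta\Lambda}\sum_{z\in U}\langle v(Y),v_z\rangle\le\frac{t\,d(Y)}{p\eta\Lambda}\le\frac{t+|Y|}{\eta p}.\qquad\square$$

Given $P$, the correct guess in Step 2 is $Z^-=P\cap(B\setminus X)$. Define also

$$Z=P\cap(X\setminus B),\qquad R=P\setminus(X\cup B),\qquad T=X\cup N(*)\cup\bigcup_{z\in Z}N(z).$$

Thus $P\setminus B$ is the disjoint union of the samples we want, $Z$, and those we do not, $R$. For $R'\subseteq R$, measure the interference of $R'$ by

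$$I(R')=\sum_{z'\in R'}|N(z')\cap T|.$$

**Lemma 3.5.** *Some $g\in\mathcal H_{1/p}$ satisfies all of the following:*

*(a) $|P\cap(X\cup B)|\le16k$;*

*(b) $\big\|v(X)-u_*-\sum_{z\in Z}u_z\big\|^2\le8r\Lambda/k$;*

*(c) $I(R)\le32kt/\eta^2$.*

*Proof.* Choose $g$ uniformly. We show that the expectation of each left side is at most a quarter of the right side. By Markov's inequality, all three bounds then hold with positive probability.

For (a), the expectation is at most $2pt\le4k$.

For (b), pairwise independence gives, for every fixed $A\subseteq U$,

$$\mathbb E\,\|v(A)-v(P\cap A)/p\|^2=(1/p-1)\sum_{x\in A}\|v_x\|^2 .$$

The vector $v(X\cap B)=v(B)-v(B\setminus X)$ is non-negative, so the truncation in Step 2 can only decrease the distance to it. That is,

$$\|v(X\cap B)-u_*\|\le\|v(B\setminus X)-v(Z^-)/p\| .$$

The left side of (b) is therefore at most

$$2\|v(B\setminus X)-v(Z^-)/p\|^2+2\|v(X\setminus B)-v(Z)/p\|^2 .$$

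The set $X\triangle B$ consists of $rt$ light elements. By (3.1) and (3.3), the expectation is at most $2(t/k)\cdot rt\cdot\Lambda/t^2=2r\Lambda/k$.

For (c), note that

$$I(R)\le\sum_{z'\in R}|N(z')\cap(X\cup N(*))|+\sum_{z\in Z}\sum_{z'\in R}|N(z')\cap N(z)| .$$

Elements $z\in X\setminus B$ and $z'\notin X\cup B$ are distinct, so both are sampled with probability $p^2$. Lemma 3.4 and (3.3) give

$$\mathbb E\,I(R)\le p\,\frac{2t+5t/\eta}{\eta p}+p^2t\,\frac{t+t/\eta}{\eta p}\le\frac{7t+4kt}{\eta^2}\le\frac{8kt}{\eta^2}.\qquad\square$$

Fix such a $g$. By (a), it is not abandoned in Step 1, and $\Gamma=h(Z)$ is an allowed guess in Step 3 for every $h$. With this guess, $Z\subseteq Q$ and $Q\setminus Z\subseteq R$. Call the probes in $Z\cup\{*\}$ *genuine*, and the others *spurious*.

**Lemma 3.6.** *For some $h\in\mathcal H_K$, the guess $\Gamma=h(Z)$ gives $I(Q\setminus Z)<\eta t$. For this guess, no edge joins a genuine probe to a spurious one.*

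*Proof.* For uniformly random $h$, each $z'\in R$ has its color in $h(Z)$ with probability at most $16k/K$. Hence

$$\mathbb E\,I(Q\setminus Z)\le\frac{16k}{K}\cdot\frac{32kt}{\eta^2}<\eta t,$$

and a suitable $h$ exists. If $z$ is genuine and $z'$ is spurious, then $N(z)\subseteq T$, so $|N(z)\cap N(z')|\le I(Q\setminus Z)<\eta t$. □

Fix this $h$ and $\Gamma$. Every component is now wholly genuine or wholly spurious. The algorithm does not need to know which is which.

Partition $X$ into the following parts:

- $X_C=X\cap U_C$, for each genuine component $C$;
- $X_0=X\cap U_0$;
- $X_\dagger$, the elements of $X$ in the cells of spurious components.

In the next two lemmas, $i$ and $j$ range over the indices of these parts. Put $a_i=v(X_i)$ and $y_\dagger=0$. Then

$$\sum_ia_i=v(X),\qquad\sum_iy_i=u_*+\sum_{z\in Z}u_z .$$

**Lemma 3.7.** *We have*

$$\sum_i\|a_i-y_i\|^2+\sum_{i\ne j}\langle a_i,a_j\rangle\le\frac{8r\Lambda}k+\frac{578\Lambda}{k^2}.$$

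*Proof.* Write $C(z)$ for the component of the probe $z$. Then

$$\sum_{i\ne j}\langle a_i,y_j\rangle=\sum_{z\in Z\cup\{*\}}\ \sum_{x\in X\setminus U_{C(z)}}\langle v_x,u_z\rangle .$$

Fix a genuine probe $z$, and consider the inner sum. Each $x\notin N(z)$ contributes less than $\eta\Lambda/t$; for $z=*$ this uses $u_*\le v(B)$. These elements contribute at most $\eta\Lambda$ in total.

The other elements lie in $N(z)\setminus U_{C(z)}$. If $z=*$, there are none, because $*$ comes first in Step 5. If $z\in Z$, each such element also lies in $N(z')$ for a probe $z'$ of another component. There are at most $16k$ genuine probes $z'$ of this kind. None is adjacent to $z$, so each accounts for fewer than $\eta t$ elements. By Lemma 3.6, the spurious probes together account for fewer than $\eta t$ elements. By Lemma 3.4, each element contributes at most $\Lambda/t$.

The inner sum is thus at most $(16k+2)\eta\Lambda$. There are at most $16k+1$ genuine probes, so

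$$\sum_{i\ne j}\langle a_i,y_j\rangle\le(17k)^2\eta\Lambda=\frac{289\Lambda}{k^2}.\tag{3.4}$$

Now expand the sampling error:

$$\Big\|\sum_i(a_i-y_i)\Big\|^2=\sum_i\|a_i-y_i\|^2+\sum_{i\ne j}\langle a_i,a_j\rangle+\sum_{i\ne j}\langle y_i,y_j\rangle-2\sum_{i\ne j}\langle a_i,y_j\rangle .$$

The left side is at most $8r\Lambda/k$ by Lemma 3.5(b). The third sum on the right is non-negative, because every $y_i$ is. The claim follows from (3.4). □

**Lemma 3.8.** *If $r>1/k$, then the candidate $M$ produced by the guesses fixed above satisfies $J(M)\ge J(X)-4690\,r\Lambda/k$.*

*Proof.* The cells are disjoint and $|M|\le t$. By the first inequality of Lemma 2.1(ii), $F(M)$ is at least the maximum found in Step 6. One feasible choice of budgets is $b_i=|X_i|$ for $i\ne\dagger$, with budget zero for the cells of spurious components. Applying Lemma 3.2 and then the second inequality of Lemma 2.1(ii),

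$$
\begin{aligned}
J(M)\ge F(M)&\ge\sum_{i\ne\dagger}\big(\Phi(a_i)-8\|a_i-y_i\|^2\big)\\
&\ge F(X)-\Phi(a_\dagger)-8\Big(\sum_i\|a_i-y_i\|^2+\sum_{i\ne j}\langle a_i,a_j\rangle\Big).
\end{aligned}
$$

Every element of $X_\dagger$ lies in $T$ and in the neighborhood of a spurious probe, so $|X_\dagger|<\eta t$. All of $B$ lies in the cell of $*$, so the elements of $X_\dagger$ are outside $B$ and hence light. Since $\varphi(s)\le2s$ on $[0,1/2]$, we get $\Phi(a_\dagger)\le2d(X_\dagger)\le2\eta\Lambda$. Lemma 3.7 now gives

$$J(M)\ge J(X)-\frac{64r\Lambda}{k}-\frac{4626\Lambda}{k^2},$$

and $1/k<r$ finishes the proof. □

**Theorem 3.1.** *Given a multi-set of $m\ge1$ subsets of an $n$-element set $U$ and $0<\epsilon\le1/2$, a deterministic algorithm finds, in time $(1/\epsilon)^{O(1/\epsilon)}(nm)^{O(1)}$, a set $M\subseteq U$ such that*

$$J(M)\ge J(Y)-\epsilon\rho(Y)J^*\qquad\text{for every }Y\subseteq U.$$

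*Proof.* By Lemmas 3.3 and 3.8 and by (3.2), some candidate has similarity at least

$$J(X)-28140\,\rho(X)J^*/k\ \ge\ J(X)-\epsilon\rho(X)J^* .$$

The choice of $X$ extends the bound to every $Y$.

There are $O(nm^2)$ triples $(t,\Lambda,S_0)$. For each, there are $O(n^2)$ choices of $g$, at most $2^{16k}$ of $Z^-$, $O((n+K)^2)$ of $h$, and at most $(K+1)^{16k}$ of $\Gamma$. Since $K=O(k^{14})$, the number of candidates is $k^{O(k)}(nm)^{O(1)}$. Each is computed and evaluated by polynomially many operations on rationals of polynomial length. □

## 4 An EPTAS for the weighted Jaccard median

Let $V_1,\dots,V_m$ be non-negative rational vectors. A common scaling preserves all similarities, so we may assume that the vectors are integral. Decreasing $\epsilon$ by at most a factor of two, we may also assume that $1/\epsilon$ is an integer.

Fix any optimal median $M^*$, and put $\rho=\rho(M^*)$ and $\Sigma=\sum_j|V_j|$. By Späth's theorem, $M^*$ is integral and $|M^*|\le\Sigma$. We include the zero vector and all inputs among the candidates, so we may assume that $M^*\ne0$ and $\rho>0$.

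Rounding to a binary instance of polynomial size causes an inverse polynomial error. This is acceptable unless $\rho$ is very small, and we handle that case first.

**Lemma 4.1.** *In time polynomial in the input length and $1/\epsilon$, one can compute a list of vectors with the following property. If $\rho\le\epsilon/(64m)$, then some $M$ in the list has $J(M)\ge(1-\epsilon\rho)J^*$.*

*Proof.* Let $A$ be an input nearest to $M^*$, and let $\Delta=\|M^*-A\|_1$. Then $1\le\Delta\le2\Sigma$, and

$$\Delta=\frac{\rho}{1-\rho}|M^*\wedge A|\le2\rho|M^*| .$$

Guess $A$, and guess the power of two $\beta$ with $\beta\le\Delta<2\beta$. The quantities $|M^*|$ and $|A|$ differ by less than $2\beta$. So one of the numbers $t=|A|+i\epsilon\beta/4$, with $i$ an integer and $|i|\le8/\epsilon+1$, satisfies

$$|M^*|\le t\le|M^*|+\epsilon\beta/4\le(1+\epsilon\rho/2)|M^*| .$$

Guess this $t$, skipping values that are not positive. There are polynomially many guesses in all.

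For a non-negative vector $M$, define $v(M)\in\mathbb R^m$ by $v(M)_j=|M\wedge V_j|/(t+|V_j|)$. As in Section 3, $|M|\le t$ implies $v(M)\in[0,1/2]^m$ and $\Phi(v(M))\le J(M)$. Since $|M^*\vee V_j|\ge|M^*|$, we also have

$$\Phi(v(M^*))=\sum_j\frac{|M^*\wedge V_j|}{|M^*\vee V_j|+t-|M^*|}\ge\frac{|M^*|}{t}J^*\ge(1-\epsilon\rho/2)J^* .$$

Put $y=v(A)$. Then $\|v(M^*)-y\|^2\le m(\Delta/t)^2\le4m\rho^2$.

Let $M$ maximize $L_y(v(M))$ subject to $M\ge0$ and $|M|\le t$. Up to a constant, the objective is a positive combination of the terms $\min\{M(i),V_j(i)\}$, so this is a linear program. By Lemma 2.1(i),

$$J(M)\ge L_y(v(M))\ge L_y(v(M^*))\ge(1-\epsilon\rho/2)J^*-32m\rho^2 .$$

Finally, $32m\rho^2\le\epsilon\rho/2\le\epsilon\rho J^*/2$. □

The other case uses the unary expansion of [10, Appendix C].

**Lemma 4.2.** *In time $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial in the input length, one can compute a list of vectors with the following property. If $\rho>\epsilon/(64m)$, then some $M$ in the list has $J(M)\ge(1-\epsilon\rho)J^*$.*

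*Proof.* Put $\delta=\epsilon^2/(384m^2)$, so that $3\delta m\le\epsilon\rho/2$. Guess the power of two $\tau\in[1,\Sigma]$ with $\tau\le|M^*|<2\tau$. Keep the inputs with $\delta\tau\le|V_j|\le\tau/\delta$. The similarity of two vectors is at most the ratio of the smaller coordinate sum to the larger one. Hence every discarded input has $J(M^*,V_j)\le2\delta$.

Let $\xi=\delta^2\tau/n$, and take the ground set $[n]\times[n/\delta^3]$. Suppose that $V$ is a kept input or $M^*$. Obtain $V^-$ by rounding each coordinate of $V$ down to a multiple of $\xi$, and let

$$E(V)=\{(i,\ell):1\le\ell\le V^-(i)/\xi\}.$$

This is a subset of the ground set. We have $D(V,V^-)\le n\xi/|V|\le\delta$, so in particular $E(V)\ne\emptyset$. For two such vectors, $J(E(V),E(W))=J(V^-,W^-)$.

Let $\mathcal S$ consist of the sets $E(V_j)$ for the kept inputs. A subscript $\mathcal S$ will mark quantities of this binary instance. By the triangle inequality and the bound on discarded inputs,

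$$J_{\mathcal S}(E(M^*))\ge J^*-2\delta m>0 .$$

So $\mathcal S$ is non-empty for the correct $\tau$, and guesses that leave it empty can be skipped. Moreover,

$$\rho_{\mathcal S}(E(M^*))\le\rho+2\delta\le2\rho .$$

Indeed, if an input nearest to $M^*$ was kept, this follows from the triangle inequality. If it was discarded, then $\rho+2\delta\ge1$.

Conversely, map a subset $Y$ of the ground set to the vector $\hat Y$ with $\hat Y(i)=\xi\,|\{\ell:(i,\ell)\in Y\}|$. Then $|\hat Y|=\xi|Y|$, and $|\hat Y\wedge V_j^-|\ge\xi|Y\cap E(V_j)|$ for every kept input. Thus $J(\hat Y,V_j^-)\ge J(Y,E(V_j))$, and

$$J(\hat Y)\ge J_{\mathcal S}(Y)-\delta m .$$

In particular, $J^*_{\mathcal S}\le J^*+\delta m\le2J^*$.

Apply Theorem 3.1 to $\mathcal S$ with accuracy $\epsilon/8$, and let $Y$ be its output. Comparing $Y$ with $E(M^*)$ gives

$$J(\hat Y)\ge J^*-3\delta m-\frac\epsilon8\cdot2\rho\cdot2J^*\ge(1-\epsilon\rho)J^* .$$

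The ground set has size polynomial in $n$, $m$ and $1/\epsilon$, and there are $O(1+\log\Sigma)$ choices of $\tau$. □

**Theorem 4.1.** *Given $m\ge1$ non-negative rational vectors and $0<\epsilon\le1/2$, a deterministic algorithm finds a vector $M$ such that, for every optimal median $M^*$,*

$$D(M)-D^*=J^*-J(M)\le\epsilon\rho(M^*)J^*\le\epsilon\,\frac{D^*J^*}{m}.$$

*In particular, $J(M)\ge(1-\epsilon)J^*$ and $D(M)\le(1+\epsilon)D^*$. The running time is $(1/\epsilon)^{O(1/\epsilon)}$ times a fixed polynomial in the input length. If the inputs are binary, so is $M$.*

*Proof.* For binary inputs, use Theorem 3.1 with $Y=M^*$. Otherwise, return the best vector among zero, the inputs, and the lists of Lemmas 4.1 and 4.2. The lists do not depend on the choice of $M^*$. The remaining inequalities follow from $\rho(M^*)\le D^*/m$ and $D^*,J^*\le m$. □

## 5 Hardness of a smaller error

Theorem 4.1 lowers the error bound of [10] by the factor $J^*/m$. A padding argument shows that no further fixed power of this ratio can be gained.

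We use the following consequence of the reduction in [10, Theorem 5.1 and Corollary 5.2]. Given a multi-set of $m$ two-element sets and a rational $\theta$, it is NP-hard to distinguish $J^*\ge\theta$ from $J^*\le\theta-1/m$. (In the notation of that reduction, the gap is $2/((4t-2)(4t-1))$, and $m\ge320t^5$.) Taking $\epsilon=1/(2m^2)$ shows that the similarity objective has no FPTAS unless P = NP.

**Theorem 5.1.** *Fix $\gamma>0$. Unless P = NP, no polynomial-time algorithm finds, for every binary instance, a set $M$ with $J^*-J(M)\le J^*(J^*/m)^\gamma$.*

*Proof.* Take an instance of the gap problem, with $m_0$ sets and optimum $J_0$. Repeat each set $3m_0$ times. Then add $q=(4m_0^2)^{\lceil1+1/\gamma\rceil}$ singletons on distinct new elements. The new instance has polynomial size.

For any $M$, the singletons contribute at most $1$ to $J(M)$. Deleting the new elements from $M$ does not decrease its similarity to any old set. Hence the new optimum satisfies

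$$3m_0J_0\le J^*\le3m_0J_0+1\le4m_0^2 .$$

The permitted error is therefore at most $(4m_0^2)^{1+\gamma}/q^\gamma\le1$. If $J_0\ge\theta$, the algorithm returns a set of similarity at least $3m_0\theta-1$. If $J_0\le\theta-1/m_0$, every set has similarity at most $3m_0\theta-2$. The algorithm would thus decide the gap problem. □

## 6 Conclusions

The weighted Jaccard median has a deterministic EPTAS whose error is relative to the distance and the similarity at once. This strengthens the main theorem of [10] and answers its question about the similarity version. The exponent of our running time is $O(\epsilon^{-1}\log\epsilon^{-1})$. The logarithm comes only from guessing the colors in Step 3, and we leave open whether it can be removed for the similarity objective.
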